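\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\ins}[1]{\mathsf{#1}}

\begin{document}

\title{Finite Transience of Continuous Timed Petri Nets Is Undecidable, Even with a Single Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite Transience of Continuous Timed Petri Nets Is Undecidable}
\institute{}
\maketitle

\begin{abstract}
After a perturbation, a continuous timed Petri net may rejoin a stationary regime in finite time, or only asymptotically. Allamigeon, Boyet and Gaubert characterized the first case for nets driven by an input that stays below their capacity. We study the question without this assumption, for priority-free nets with rational data and unit holding times, that is, for value iteration in Markov decision processes. We show that if the transient is finite from every initial condition, then its length grows at most linearly with the size of the perturbation. We then show that this property is undecidable: it is equivalent to the halting problem, already for one fixed net with a single synchronization in which only the routing proportions vary. Hence no computable transience bound exists. The main step is to simulate every rational, continuous, positively homogeneous, piecewise linear self-map of the orthant by a scalar recurrence $s_t=\max(0,\sum_k a_ks_{t-k})$, in such a way that \emph{every} solution of the recurrence ends up performing the simulation. It follows also that stability is undecidable for discrete-time systems with two linear pieces, and that one cannot decide whether agents eventually stop waiting for one another in a saturated call center with two pools.
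\end{abstract}

\section{Introduction}

\paragraph{Context}
The throughput of a discrete event system describes its long run behavior. To know when this description starts to apply, one needs a \emph{transience bound}. For strongly connected timed event graphs, the cyclicity theorem of max-plus algebra ensures that every trajectory becomes periodic after finitely many steps~\cite{BCOQ}, and explicit bounds on this number of steps are available~\cite{HA,MNS}.

Emergency call centers combine synchronization with routing, and so they are not event graphs. They can be modeled by continuous timed Petri nets, whose counters obey the dynamic programming equation of a (semi-)Markov decision process~\cite{CGQ,ABG20}. In this class, the transient may last forever. Allamigeon, Boyet and Gaubert~\cite{ABG22} raised the problem of characterizing finite time convergence, and solved it in the congestion-free regime, where the input rate is smaller than the capacity of the net. There, all transients are finite if and only if the optimal actions decrease some partial order on the states~\cite[Th.~6]{ABG22}. For hierarchical nets, they also obtained an explicit bound, affine in the size of a bulk of calls~\cite[Th.~7]{ABG22}.

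These results do not cover a net whose pace is set by its own resources. This is the situation of the cyclicity theorem, and that of a call center as long as calls are queuing. We ask whether a criterion and a bound exist in this case too.

\paragraph{Contribution}
We consider priority-free nets with rational data and unit holding times. We say that a net has \emph{finite transience} if it reaches a stationary regime in finite time from every real initial condition.

We first show that the form of the bound of~\cite{ABG22} is general: finite transience implies that the transience time grows at most linearly with the perturbation, see Theorem~\ref{thm:linear}. No assumption on the topology is needed. Moreover, a procedure finds such a bound whenever it exists.

Our main result, Theorem~\ref{thm:main}, is that one cannot know whether this procedure will stop. Finite transience is equivalent to the halting problem. This holds for a fixed net in which one transition has two upstream places and all the others have one. The associated Markov decision process has only two policies, and all its transition probabilities are positive. Consequently, the criterion of~\cite{ABG22} has no effective extension to all nets, and no computable function of the data bounds the transience time when it is finite. The number of synchronizations cannot be lowered, since a net without synchronization is an affine system.

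The proof rests on a simulation result, Theorem~\ref{thm:simulation}. The iteration of any rational circuit made of gates $\max(0,\text{linear form})$ can be carried out by a single recurrence $s_t=\max(0,\sum_ka_ks_{t-k})$ with constant coefficients. The gates take turns in time. No clock is supplied: the recurrence sets up the schedule by itself, in bounded time, from any initial condition.

We draw three further consequences. Stability of continuous piecewise linear maps with two pieces is undecidable in a fixed dimension (Corollary~\ref{cor:stability}). For nets with an input, undecidability starts as soon as the input rate equals the capacity (Corollary~\ref{cor:input}), a limit case left aside in~\cite{ABG22}. Finally, in a saturated call center with two pools of equal capacity, one cannot decide whether the agents always cease to wait for each other (Theorem~\ref{thm:pools}).

\paragraph{Related work}
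Schweitzer and Federgruen~\cite{SF} proved that undiscounted value iteration converges geometrically whenever it converges. Balaji et al.~\cite{BKNPS} showed that finding an optimal action for a horizon given in binary is EXPTIME-complete. Varonka and Watanabe~\cite{VW} studied whether value iteration leads from a given vector to a given target, for processes without end components, and established decidability in several cases. The last two works deal with one trajectory, which a reduction is free to initialize. Here all trajectories must be controlled.

For such global properties, the closest results are those of Blondel, Bournez, Koiran, Papadimitriou and Tsitsiklis~\cite{BBKPT} and of Blondel, Bournez, Koiran and Tsitsiklis~\cite{BBKT}. They proved that mortality and stability are undecidable for piecewise affine systems and for saturated linear systems. We follow them in starting from Hooper's theorem~\cite{Hooper}, with the usual encoding of tapes by real numbers~\cite{KCG}. Their maps have an unbounded number of pieces and are not homogeneous. For systems with two linear pieces separated by a hyperplane, Blondel and Tsitsiklis~\cite{BT} proved that stability is NP-hard and left its decidability open. We are not aware of an earlier answer.

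Two other ingredients are borrowed. Embedding a signed matrix in a positive stochastic one goes back to Turakainen~\cite{Turakainen}; see~\cite{Vahanwala} for a recent use and~\cite{BKNPS} for a related device. Evaluating a network with one nonlinear element and delay lines is known in neural computing, for instance in~\cite{Stelzer}, where the gains vary with time. What is new in Theorem~\ref{thm:simulation}, to our knowledge, is that the coefficients are constant and that all initial conditions are covered.

The body of the paper gives the constructions and explains why they work. Complete proofs are in the appendix.

\section{Petri net model of a saturated call center}\label{sec:center}

We begin with a small instance of the problem. A call center employs $N_A$ assistants and $N_P$ physicians. The treatment of a call starts when one agent of each type is free. The assistant is released after $k$ time units in a proportion $p_k$ of the cases, and the physician in a proportion $q_k$ of the cases, where $p$ and $q$ are probability vectors on $\{1,\dots,L\}$. Let $z(t)$ be the number of treatments started up to time $t$. As in~\cite{ABG20,ABG22}, tokens are infinitely divisible. As long as calls are queuing,
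\begin{equation}\label{eq:pools}
z(t)=\min\Big(N_A+\sum_{k=1}^Lp_k\,z(t-k),\;\; N_P+\sum_{k=1}^Lq_k\,z(t-k)\Big).
\end{equation}
A trajectory is a real sequence $(z(t))_{t\ge-L}$ satisfying~\eqref{eq:pools} for $t\geq0$. Subtracting $z(t)$ from the two terms of the minimum gives the numbers $I_A(t)$ and $I_P(t)$ of assistants and physicians who are waiting for a partner.

The capacities of the two pools are $N_A/\sum_kkp_k$ and $N_P/\sum_kkq_k$. The cheapest staffing for a given throughput makes them equal. Nobody waits in the stationary regime of such a balanced center. Does waiting disappear in finite time after every perturbation? We shall see that no algorithm can answer this question from $p$ and $q$.

\section{The transience time of continuous timed Petri nets}\label{sec:linear}

\subsection{The model}

A \emph{net} has transitions $1,\dots,n$. Transition $i$ has a finite nonempty set $A_i$ of upstream places, and it is a \emph{synchronization} if $|A_i|\ge2$. A place $a$ has initial marking $c^a$ and holding time $1$. It receives $p^a_j\ge0$ tokens for each firing of transition $j$, where $\sum_jp^a_j=1$. A \emph{trajectory} is a sequence of counter vectors such that
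\begin{equation}\label{eq:DP}
z(t+1)=T(z(t)),\qquad T_i(x)=\min_{a\in A_i}\Big\{c^a+\sum_{j=1}^np^a_j\,x_j\Big\},
\end{equation}
with $z(0)\in\R^n$ arbitrary. This is value iteration for the Markov decision process with actions $a\in A_i$, costs $c^a$ and transition probabilities $p^a_j$; see~\cite{CGQ,ABG20} for the correspondence with priority-free Petri nets. A \emph{policy} selects one element in each $A_i$. Positive integer holding times are obtained by inserting transitions. All the data are rational.

We write $\|\cdot\|$ for the sup-norm, $\one$ for the all-ones vector and $y^+=\max(0,y)$. The map $T$ is nonexpansive for $\|\cdot\|$. There are vectors $\chi$ and $h$ such that
\begin{equation}\label{eq:halfline}
T(h+t\chi)=h+(t+1)\chi\qquad\text{for all }t\ge0,
\end{equation}
see~\cite{Kohlberg}. Rational ones can be computed by policy iteration~\cite[Ch.~9]{Puterman}. Every trajectory has throughput $\lim_t z(t)/t=\chi$.

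\begin{definition}
Let $\kappa\ge1$ be an integer and let $z$ be the trajectory starting from $x$. The \emph{transience time} $\theta_\kappa(x)$ is the least $t_0\geq 0$ such that $z(t+\kappa)=z(t)+\kappa\chi$ for all $t\ge t_0$, and $\infty$ if there is none. The net has \emph{finite transience} if $\theta_1(x)<\infty$ for all $x\in\R^n$.
\end{definition}

The case $\kappa=1$ is that of~\cite{ABG22}. Larger values of $\kappa$ allow for periodic regimes, as in the cyclicity theorem.

\subsection{Finite transience implies a linear bound}

A finite transience time need not, a priori, be locally bounded. The set where $\theta_\kappa\le t$ is closed rather than open, so compactness does not apply directly. We overcome this by an arithmetic argument: a trajectory cannot come extremely close to a stationary regime in few steps unless nearby trajectories either reach it or stay much farther away.

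A map on $\R^n$ is \emph{rational piecewise affine} if $\R^n$ is covered by finitely many closed rational polyhedra, on each of which the map is affine with rational coefficients.

\begin{theorem}\label{thm:dichotomy}
Let $F:\R^n\to\R^n$ be rational piecewise affine and nonexpansive for the sup-norm. Suppose that its set $Z$ of fixed points is nonempty, and let $\delta(x)$ be the distance from $x$ to $Z$. One can compute a rational $\nu\in(0,1)$ such that exactly one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item there is an integer $N\geq 1$ such that $F^k(x)\in Z$ for all $x$ and all $k\ge N\lceil\delta(x)\rceil$;
\item there is a point $x\notin Z$ such that $\delta(F^k(x))\ge\nu^k\delta(x)$ for all $k\geq 0$.
\end{enumerate}
Moreover, one can decide whether a given $N$ satisfies (i).
\end{theorem}

After discarding the places that end up accumulating tokens at a positive rate, this applies to every net.

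\begin{theorem}\label{thm:linear}
For a net~\eqref{eq:DP} with rational data and an integer $\kappa\ge1$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\theta_\kappa(x)<\infty$ for all $x\in\R^n$;
\item there is a constant $C$ such that $\theta_\kappa(x)\le C\,\lceil\|x-h\|\rceil$ for all $x\in\R^n$.
\end{enumerate}
There is an algorithm which halts if and only if these properties hold, and then returns such a constant $C$.
\end{theorem}

\section{Dynamics of nets with a single synchronization}\label{sec:single}

\subsection{Reducing to a rectified recurrence}

We call a net \emph{elementary} if $|A_1|=2$, $|A_i|=1$ for $i\geq 2$, all the markings are equal to $1$, and all the $p^a_j$ are positive. Elementary nets with $n$ transitions differ only in their routing proportions. They have $\chi=\one$ and $h=0$.

A \emph{rectified recurrence} of order $D$ is an equation
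\begin{equation}\label{eq:R}
s_t=\Big(\sum_{k=1}^Da_k\,s_{t-k}\Big)^+\tag{R}
\end{equation}
with rational coefficients. A \emph{solution} is a real sequence $(s_t)_{t\ge-D}$ satisfying~\eqref{eq:R} for all $t\ge0$. For $\rho>0$, replacing $a_k$ by $\rho^ka_k$ turns the solutions $s_t$ into $\rho^ts_t$.

Given~\eqref{eq:R}, set $n=D+1$ and $\bar x=\frac1n\sum_jx_j$, and define
\begin{equation}\label{eq:embed}
\begin{aligned}
T_1(x)&=1+\min\Big(\bar x,\;\bar x-\varepsilon\sum_{k=1}^Da_k(x_n-x_k)\Big),\\
T_k(x)&=1+\bar x-\varepsilon(x_n-x_{k-1})\qquad(2\le k\le D),\\
T_n(x)&=1+\bar x .
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:embed}
Let $\varepsilon>0$ be rational with $\varepsilon(1+\sum_k|a_k|)<1/n$. Then~\eqref{eq:embed} defines an elementary net. The relations
\[ z_n(t)-z_k(t)=\varepsilon^ts_{t-k}\qquad(t\geq 0,\ 1\le k\le D)\]
put its trajectories, up to an additive constant, in bijection with the solutions of~\eqref{eq:R}. For every $\kappa$, the time $\theta_\kappa(z(0))$ is the least $t$ such that $s_{t-1}=\dots=s_{t-D}=0$.
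\end{proposition}

\paragraph{\textnormal{\textbf{Example}}}
Take $s_t=(\alpha s_{t-1}-s_{t-2})^+$ with $0<\alpha\le2$, which gives a net with three transitions. For $\alpha=2$, positive constants are solutions, so some transients are infinite. For $\alpha=2\cos\varphi<2$, a solution is a sinusoid as long as it is positive, and it stays at zero once it returns there. So the net has finite transience, and the solution starting like $\sin(t\varphi)$ lasts about $\pi/\varphi$ steps. Thus, unlike in the congestion-free regime, finite transience is not determined by the graph of optimal actions.

\subsection{Simulating a circuit from every initial condition}\label{ssec:simulation}

A \emph{circuit} with $d$ inputs has nodes $1,\dots,m$, where $m\ge2d$, and rational weights $W_{ij}$. On input $x\in\R_+^d$, the first $d$ nodes hold the entries of $x$. The other nodes, the \emph{gates}, compute
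\[ x_i=\Big(\sum_{j<i}W_{ij}\,x_j\Big)^+\qquad(d<i\le m).\]
The circuit defines the map $f:\R^d_+\to\R_+^d$, $f(x)=(x_{m-d+1},\dots,x_m)$. Since $\max(y,y')=y+(y'-y)^+$, any self-map of $\R^d_+$ written with rational linear combinations, minima and maxima is of this form. By the max-min representation theorem~\cite{Ovchinnikov}, this covers all the rational, continuous, positively homogeneous, piecewise linear self-maps of $\R^d_+$.

We feed the outputs back to the inputs through $2d$ \emph{relay} nodes. For $1\le i\le d$, set
\begin{equation}\label{eq:relay}
W_{m+i,\,m-d+i}=1,\qquad W_{m+d+i,\,m-d+i}=-1,\qquad W_{i,\,m+i}=W_{i,\,m+d+i}=1 .
\end{equation}
All weights not yet defined are zero. Node $m+i$ holds $f_i(x)$, and node $m+d+i$ holds $(-f_i(x))^+=0$. There are now $J=m+2d$ nodes. Updating them in the cyclic order $1,\dots,J$ by $x_i\leftarrow(\sum_jW_{ij}x_j)^+$ iterates $f$, once per round.

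We give each node a time slot within a period $P$:
\[ \pi_i=4^{i-1}\quad(1\le i\le J),\qquad P=4^J,\qquad D=6P .\]
The \emph{block} of $x\in\R^d_+$ is the sequence indexed by $0,\dots,P-1$ which has the value of node $i$ on input $x$ at position $\pi_i$, and zeros elsewhere. The \emph{code} of $x$ is the concatenation of the blocks of $x,f(x),f^2(x),\dots$

A lag $k\in\{1,\dots,D\}$ is \emph{forbidden} if it is not congruent modulo $P$ to any difference $\pi_i-\pi_j$, the case $i=j$ included. Let $K=1+\sum_{i,j}|W_{ij}|$ and
\begin{equation}\label{eq:coeffs}
a_k=\begin{cases}
W_{ij}&\text{if $k<P$ and $k\equiv\pi_i-\pi_j\pmod P$},\\
-K^k&\text{if $k$ is forbidden},\\
0&\text{otherwise}.
\end{cases}
\end{equation}
In the first case the pair $(i,j)$ is unique, by Lemma~\ref{lem:frames}.

\begin{theorem}\label{thm:simulation}
For every circuit, the recurrence~\eqref{eq:R} with coefficients~\eqref{eq:coeffs} has the following properties.
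\begin{enumerate}[label=(\roman*)]
\item For every solution $s$, there are a time $r<18P$ and a vector $x\in\R^d_+$ such that $(s_{r+t})_{t\ge0}$ is the code of $x$.
\item For every $x\in\R^d_+$, the code of $x$ satisfies~\eqref{eq:R} at all times $t\ge8P$.
\end{enumerate}
\end{theorem}

The mechanism is as follows. After rescaling, each positive term comes from an earlier term that is at least as large. Each large term cancels the terms that follow it at a forbidden lag. Hence the largest term of a time window and two of its ancestors confine the next positive terms to a set of residues modulo $P$. The slots are chosen so that this set is either a translate of $\{\pi_1,\dots,\pi_J\}$ or a translate of its mirror image.

In the first case, the recurrence runs the circuit. The second case cannot be excluded by forbidding lags, since a set and its mirror image have the same differences. The recurrence then runs the transposed network. This is the reason for the relays $m+d+i$: they are silent in the original network, whereas in the transposed one they cancel the signal exactly.

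\section{Undecidability of finite time convergence}\label{sec:undecidable}

\subsection{The main theorem}

A Turing machine is \emph{mortal} if it halts from every configuration, that is, from every state and every bi-infinite tape content. We use the following result of Hooper~\cite{Hooper} (see also~\cite{KO}): \emph{the halting problem is many-one reducible to the mortality of deterministic one-tape Turing machines.}

\begin{proposition}\label{prop:circuit}
There are an integer $m_0$ and an algorithm which transforms any Turing machine $\Mcal$ into a circuit with $8$ inputs and $m_0$ nodes, whose map $f$ has the following properties. If $\Mcal$ is mortal, every orbit of $f$ reaches $0$. Otherwise, $f$ has an orbit whose first coordinate is constantly equal to $1$.
\end{proposition}

The size is fixed because the circuit is an interpreter, and the machine is stored in its weights. Since $f$ is continuous and homogeneous, it cannot erase at once a configuration that is only slightly incorrect. Instead, its first coordinate serves as a unit of measure. Every error is subtracted from this unit, and is subtracted again at each later step. So any error leads to extinction in finite time.

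Combining Proposition~\ref{prop:circuit}, Theorem~\ref{thm:simulation}, Proposition~\ref{prop:embed} and Theorem~\ref{thm:linear}, we obtain our main result.

\begin{theorem}\label{thm:main}
There is an integer $n_0$ such that, for elementary nets with $n_0$ transitions and rational routing proportions:
\begin{enumerate}[label=(\roman*)]
\item finite transience is many-one equivalent to the halting problem, and so is undecidable;
\item if the net has finite transience, then $\theta^*=\sup_{x\in\R^{n_0}}\theta_1(x)$ is finite, but no computable function of the data bounds $\theta^*$ for all such nets.
\end{enumerate}
\end{theorem}

Allowing periodic regimes does not change the result, since $\theta_\kappa=\theta_1$ for elementary nets. Neither does requiring the counters to be increasing: the transience time of these nets is invariant under positive scaling of $x$, and the counters increase when $\|x\|<1/2$.

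The same construction answers the question of~\cite{BT}.

\begin{corollary}\label{cor:stability}
There is an integer $D_0$ such that the following problem is undecidable. Given integer matrices $B_+,B_-$ of size $D_0\times D_0$ and an integer row vector $a$, do all the trajectories of
\[ x(t+1)=\begin{cases}B_+\,x(t)&\text{if }a\,x(t)\ge0,\\ B_-\,x(t)&\text{otherwise}\end{cases}\]
tend to $0$? This holds even if $B_+$ and $B_-$ agree on the hyperplane $ax=0$. It also holds if ``tend to $0$'' is replaced by ``reach $0$'' or by ``stay bounded''.
\end{corollary}

\subsection{Consequences for call centers}

We now locate the undecidable cases in terms of demand and staffing. Given an elementary net, we \emph{feed it at rate $\lambda$} by adding an input transition with $z_0(t+1)=z_0(t)+\lambda$, and by replacing the other equations by $z_i(t+1)=\min(z_0(t),T_i(z(t)))$. This is a $\lambda$-sink process in the sense of~\cite{ABG22}, of capacity $\underline\chi=1$. The next result shows that the strict inequality $\lambda<\underline\chi$ assumed there is essential.

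\begin{corollary}\label{cor:input}
Fix a rational $\lambda>0$ and consider the elementary nets with $n_0$ transitions fed at rate $\lambda$. If $\lambda<1$, they all have finite transience. If $\lambda\ge1$, their finite transience is undecidable.
\end{corollary}

In an elementary net, the two policies have the same throughput, so both places upstream of the synchronization are bottlenecks. This is where the difficulty lies.

\begin{proposition}\label{prop:unbalanced}
Take an elementary net with $n$ transitions and give it arbitrary rational markings. Suppose that the two policies now have different throughputs, and let $M$ be the transition matrix of the slower one. Then the net has finite transience if and only if $M^{n-1}$ has rank one.
\end{proposition}

Equal capacities are, however, what an economical staffing aims at. We return to the center of Section~\ref{sec:center}, normalized to have throughput $1$.

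\begin{theorem}\label{thm:pools}
There is an integer $L$ such that the following problem is undecidable. Given rational probability vectors $p,q$ on $\{1,\dots,L\}$, and setting $N_A=\sum_kkp_k$ and $N_P=\sum_kkq_k$, does every trajectory of~\eqref{eq:pools} satisfy $I_A(t)=I_P(t)=0$ for all large $t$? The same holds if only increasing trajectories are considered.
\end{theorem}

Indeed, $p$ and $q$ can be chosen so that the number of waiting assistants obeys the recurrence of Theorem~\ref{thm:simulation}, up to rescaling. Note that Theorem~\ref{thm:pools} concerns the waiting agents. The counter $z$ itself may keep a geometrically decaying deviation after waiting has ceased.

\section*{Concluding remarks}

For rational nets with unit holding times, finite transience always comes with a linear bound, but it is as hard to recognize as halting, even with one synchronization. Explicit bounds must therefore rely on additional structure, such as deterministic routing or an input below capacity.

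Our negative results concern exact convergence. Elementary nets contract the span seminorm, so the time they need to reach a given precision is easily bounded. We made no attempt to reduce the constant $n_0$, which is very large, and the smallest size at which undecidability appears remains to be found. We also do not know whether Theorem~\ref{thm:linear} holds for real data, as rationality is used in Lemma~\ref{lem:gap}.

\appendix

\section{Proofs of the results of Section~\ref{sec:linear}}

Let $F$, $Z$ and $\delta$ be as in Theorem~\ref{thm:dichotomy}. Nonexpansiveness gives $\delta(F(x))\le\delta(x)$. The set $Z$ is a finite union of rational polyhedra. Hence $\delta$ is rational piecewise affine, and it can be computed by Fourier--Motzkin elimination.

Cover $\R^n$ by finitely many rational polyhedra, called \emph{cells}, on which both $F$ and $\delta$ are affine. Write the coefficients of these affine maps, and those of the inequalities defining the cells, with a common denominator $Q$. Let the integer $H\ge Q$ bound the absolute values of the numerators. Set $E=(n+1)H$ and
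\[ \beta_k=\sup\{\delta(F^k(x)) : \delta(x)\le1\}.\]

\begin{lemma}\label{lem:gap}
For $k\ge1$, the number $\beta_k$ is rational and computable, and either $\beta_k=0$ or $\beta_k\ge E^{-(3n+2)k}$.
\end{lemma}

\begin{proof}
Fix cells $C_0,\dots,C_k$. Maximizing $\delta(F^k(x))$ subject to $\delta(x)\le1$ and $F^j(x)\in C_j$ for $0\le j\le k$ is a linear program in $n$ variables. The number $\beta_k$ is the largest value of these finitely many programs.

In homogeneous coordinates, each piece of $F$ is $Q^{-1}$ times an integer matrix of size $n+1$ with entries bounded by $H$. So, after multiplication by $Q^{j+1}$ for some $j\le k$, each constraint and the objective have integer coefficients, those of the variables being bounded by $E^{k+1}$.

A feasible program has value at most $1$, so it attains its maximum on a minimal face. By Cramer's rule, this face contains a point whose coordinates have a common denominator at most $n!\,E^{n(k+1)}$. Since $n!\le E^n$ and $Q\le E$, a positive value is at least $E^{-n-(n+1)(k+1)}\ge E^{-(3n+2)k}$. \qed
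\end{proof}

Let $\mathbb B$ be the closed unit ball of the sup-norm.

\begin{lemma}\label{lem:compact}
Let $g:\R^n\to\R^{n'}$ be a piecewise affine map vanishing on $Z$. The maps
\[ g_{z,r}:\mathbb B\to\R^{n'},\quad w\mapsto g(z+rw)/r\qquad(z\in Z,\ 0<r\le1)\]
form a compact set for uniform convergence.
\end{lemma}

\begin{proof}
A continuous piecewise affine function on $\R^n$ is a maximum of minima of affine forms~\cite{Ovchinnikov}. Write all the coordinates of $g$ in this way, using forms $\ell_j$ with linear parts $\ell'_j$. Choose $G$ such that $|\ell_j'(w)|\le G$ on $\mathbb B$ for all $j$. Let $\cl_G$ denote the projection of $\R$ onto $[-G,G]$.

Each coordinate of $g_{z,r}(w)$ is the same max-min expression in the numbers $\ell_j(z)/r+\ell'_j(w)$. It lies in $[-G,G]$, because $g$ is $G$-Lipschitz and $g(z)=0$. As $\cl_G$ commutes with minima and maxima, we may replace these numbers by
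\[ \cl_G\big(\ell_j(z)/r+\ell_j'(w)\big)=\cl_G\big(\mu_j+\ell'_j(w)\big),\qquad\text{where }\mu_j=\cl_{2G}\big(\ell_j(z)/r\big).\]
Thus $g_{z,r}$ depends only on the vector $\mu$, and it does so continuously.

When $z$ ranges over a polyhedron $\{Az\le b\}$ and $r$ over $(0,1]$, the pair $(\zeta,\tau)=(z/r,1/r)$ ranges over the polyhedron $\{A\zeta\le\tau b,\ \tau\ge1\}$. The vector $\mu$ is a piecewise affine function of $(\zeta,\tau)$. So the set of possible vectors $\mu$ is a finite union of closed polyhedra. Being bounded, it is compact. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dichotomy}]
Set $\nu=E^{-3n-3}$. Clearly (i) and (ii) exclude each other.

We first show that $N$ satisfies (i) if and only if $\beta_N=0$, which is decidable by Lemma~\ref{lem:gap}. Necessity is obvious. Suppose that $\beta_N=0$, and let $\delta(x)>1$. Let $z\in Z$ be nearest to $x$, and let $y$ be the point of the segment $[z,x]$ at distance $1$ from $z$. Then $F^N(y)\in Z$, and so
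\[ \delta(F^N(x))\le\|x-y\|=\delta(x)-1 .\]
Iterating gives (i).

We now distinguish two cases. Suppose first that there is an integer $m\geq 1$ with the following property: every $y$ with $\delta(y)\le1$ satisfies $\delta(F^k(y))\le\nu^k\delta(y)$ for some $k\in\{1,\dots,m\}$. Cutting an orbit into such segments gives $\beta_k\le\nu^{k-m}$ for all $k$. For $k>(3n+3)m$, this is smaller than $E^{-(3n+2)k}$. Then $\beta_k=0$ by Lemma~\ref{lem:gap}, and (i) holds.

Otherwise, for every $m\geq 1$ there is a point $y_m$ with $r_m=\delta(y_m)\le1$ and $\delta(F^k(y_m))>\nu^kr_m$ for $1\le k\le m$. In particular $r_m>0$. Write $y_m=z_m+r_mw_m$ with $z_m\in Z$ and $w_m\in\mathbb B$. For $z\in Z$ and $0<r\le1$, set
\[ \Phi_{z,r}(w)=\frac{F(z+rw)-z}{r},\qquad\delta_{z,r}(w)=\frac{\delta(z+rw)}r .\]
The map $\Phi_{z,r}$ is a nonexpansive self-map of $\mathbb B$. Apply Lemma~\ref{lem:compact} to $g(x)=(F(x)-x,\delta(x))$. Along a subsequence, $w_m$ tends to some $w$, and $(\Phi_{z_m,r_m},\delta_{z_m,r_m})$ tends uniformly to $(\Phi_{z,r},\delta_{z,r})$ for some $z\in Z$ and $r\in(0,1]$. In the limit, $\delta_{z,r}(w)=1$ and $\delta_{z,r}(\Phi_{z,r}^k(w))\ge\nu^k$ for every $k$. Hence $x=z+rw$ satisfies (ii). \qed
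\end{proof}

\begin{proof}[of Theorem~\ref{thm:linear}]
Write $p^ax=\sum_jp^a_jx_j$. Letting $t\to\infty$ in~\eqref{eq:halfline} shows that $\chi_i=\min_{a\in A_i}p^a\chi$, and that $h$ is a fixed point of the nonexpansive map
\[ \hat T_i(y)=\min\{c^a+p^ay : a\in A_i,\ p^a\chi=\chi_i\}-\chi_i .\]
Let $\gamma$ be the least positive number of the form $p^a\chi-\chi_i$ with $a\in A_i$, or $1$ if there is none. We claim that
\begin{equation}\label{eq:reduced}
T(y+t\chi)=\hat T(y)+(t+1)\chi\qquad\text{if }\|y-h\|\le R\text{ and }t\ge2R/\gamma .
\end{equation}
Indeed, $T_i(y+t\chi)-(t+1)\chi_i$ is the minimum over $a\in A_i$ of $c^a+p^ay-\chi_i+t(p^a\chi-\chi_i)$. Equation~\eqref{eq:halfline} at $t=0$ gives $c^a+p^ah-\chi_i\ge h_i$. So a term with $p^a\chi>\chi_i$ is at least $h_i-R+t\gamma\ge h_i+R\ge\hat T_i(y)$. This proves the claim.

Apply Theorem~\ref{thm:dichotomy} to $F=\hat T^\kappa$. Suppose that its first alternative holds. Let $z$ be a trajectory and $R=\|z(0)-h\|$. The vector $y(t)=z(t)-t\chi$ stays within distance $R$ of $h\in Z$. By~\eqref{eq:reduced}, it follows $\hat T$ from time $\lceil2R/\gamma\rceil$ on. Hence it is $\kappa$-periodic after $\kappa N\lceil R\rceil$ more steps. So (ii) holds with $C=\lceil2/\gamma\rceil+\kappa N$, and (i) follows.

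Suppose that the second alternative holds, at a point $y$. Let $t_0\ge2\|y-h\|/\gamma$. By~\eqref{eq:reduced}, $z(t)=\hat T^t(y)+(t_0+t)\chi$ is a trajectory. As $F^{k+1}(y)\ne F^k(y)$ for all $k$, we have $\theta_\kappa(z(0))=\infty$. So (i) and (ii) both fail.

The algorithm tests $N=1,2,\dots$ in turn. \qed
\end{proof}

\section{Proofs of the results of Section~\ref{sec:single}}

\subsection{Elementary nets}

Let $\spn(x)=\max_ix_i-\min_ix_i$ be the span seminorm. Suppose that all the $p^a_j$ are at least $\eta$, where $0<\eta<1/n$. Then $T(x)=n\eta\,\bar x\one+(1-n\eta)T'(x)$, where $T'$ is again of the form~\eqref{eq:DP}. Therefore
\begin{equation}\label{eq:span}
\spn(T(x)-T(y))\le(1-n\eta)\spn(x-y).
\end{equation}
For an elementary net, $T(\alpha\one)=(\alpha+1)\one$. By~\eqref{eq:span} with $y=0$, the equality $z(t+\kappa)=z(t)+\kappa\one$ then holds if and only if $\spn(z(t))=0$. Thus, for all $\kappa$,
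\begin{equation}\label{eq:theta}
\theta_\kappa(x)=\inf\{t\geq 0:\spn(T^t(x))=0\}.
\end{equation}

\begin{proof}[of Proposition~\ref{prop:embed}]
In each linear form of~\eqref{eq:embed}, the coefficients sum to $1$ and differ from $1/n$ by less than $1/n$. So the net is elementary. Let $\Lambda(x)=(x_n-x_k)_{1\le k\le D}$. This linear map is onto and has kernel $\R\one$. If $y=\Lambda(x)$, then
\[ \Lambda(T(x))=\varepsilon\Big(\big(\textstyle\sum_ka_ky_k\big)^+,\,y_1,\dots,y_{D-1}\Big).\]
This gives the bijection. The last assertion is~\eqref{eq:theta}. \qed
\end{proof}

\subsection{The simulation theorem}

We use the notation of Section~\ref{ssec:simulation}. Let $\Pi=\{\pi_1,\dots,\pi_J\}\subset\Z/P\Z$. Two residues are \emph{compatible} if their difference lies in $\Pi-\Pi$. A \emph{frame} is a set of the form $r+\Pi$ or $r-\Pi$. We apply these terms to integers through their residues.

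\begin{lemma}\label{lem:frames}
\begin{enumerate}[label=(\roman*)]
\item The residues $\pi_i-\pi_j$ with $i\ne j$ are nonzero and pairwise distinct.
\item Any set of pairwise compatible residues is contained in a frame.
\item Three distinct residues are contained in at most one frame.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\sum_ic_i\pi_i\equiv0\pmod P$ with integers $|c_i|\le3$, then all the $c_i$ vanish, since the first nonzero one would be divisible by $4$. This gives (i). We may thus label each nonzero element $\pi_i-\pi_j$ of $\Pi-\Pi$ by the entry $(i,j)$ of a square array.

Suppose that the elements labeled $(i,j)$ and $(k,l)$ are compatible. By the same observation, the vector $e_i+e_l-e_j-e_k$ of $\Z^J$ is a difference of two unit vectors. So a cancellation occurs, which means that $i=k$ or $j=l$. In other words, compatible labels share a row or a column.

To prove (ii) and (iii), translate the given set so that it contains $0$. The frames containing $0$ are the sets $\pi_i-\Pi$ and $\Pi-\pi_j$. Their nonzero elements are those with labels in row $i$ and in column $j$, respectively. Entries which pairwise share a row or a column all lie in one row or all lie in one column, whence (ii). Two distinct entries lie in at most one common row or column, whence (iii). \qed
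\end{proof}

\begin{proof}[of Theorem~\ref{thm:simulation}]
Put $\sigma_t=K^{-t}s_t$ and $\alpha_k=K^{-k}a_k$. Then~\eqref{eq:R} becomes $\sigma_t=(\sum_k\alpha_k\sigma_{t-k})^+$, and
\begin{equation}\label{eq:alpha}
\begin{gathered}
\alpha_k=-1\text{ if $k$ is forbidden},\qquad\sum_{k\text{ not forbidden}}|\alpha_k|<1,\\
\alpha_k=0\text{ if $k\geq P$ is not forbidden}.
\end{gathered}
\end{equation}
We call a time $t$ \emph{active} if $\sigma_t>0$. Note also that $W_{ij}W_{ji}=0$ for all $i,j$. Indeed, $W_{ij}\ne0$ with $j\ge i$ only occurs when $i$ is an input and $j$ is a relay, and relays do not read inputs, as $m\geq 2d$.

\smallskip\noindent\emph{Step 1: parents.}
Let $t$ be such that $\sigma_{t-1},\dots,\sigma_{t-D}\ge0$ and $\sum_k\alpha_k\sigma_{t-k}>0$. Among the times $t'$ with $\alpha_{t-t'}>0$, choose one that maximizes $\sigma_{t'}$, and call it the \emph{parent} of $t$. By~\eqref{eq:alpha}, we have $t-P<t'<t$ and
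\[ 0<\sum_k\alpha_k\sigma_{t-k}\le\sigma_{t'}-\sum_{k\text{ forbidden}}\sigma_{t-k}.\]
This has two consequences:
\begin{enumerate}[label=(\alph*)]
\item $t'$ is active, and $\sigma_{t'}\ge\sigma_t$ if the recurrence holds at $t$;
\item every time $u\in[t-D,t)$ with $\sigma_u\ge\sigma_{t'}$ is compatible with $t$.
\end{enumerate}

\noindent\emph{Step 2: triangles.}
Suppose that $\sigma_u\geq 0$ for $u\geq 0$, and that the recurrence holds at all active times $u\ge6P$. Let $t\ge7P$ be active, let $t'$ be its parent, and let $t''$ be the parent of $t'$. We call $\{t,t',t''\}\subset(t-2P,t]$ the \emph{triangle} of $t$. By (a), $\sigma_{t''}\ge\sigma_{t'}\ge\sigma_t$.

We have $t-t'\equiv\pi_i-\pi_j$ and $t'-t''\equiv\pi_k-\pi_l$ with $W_{ij},W_{kl}>0$. Both residues are nonzero. Their sum is nonzero too, since $(k,l)\ne(j,i)$. Moreover, $t''$ is compatible with $t$ by (b). So a triangle consists of three distinct, pairwise compatible residues. By Lemma~\ref{lem:frames}, it lies in a unique frame, which we denote by $\mathcal F(t)$, and
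\begin{enumerate}[label=(\alph*),start=3]
\item every time that is compatible with the three elements of the triangle of $t$ belongs to $\mathcal F(t)$.
\end{enumerate}

\noindent\emph{Step 3: a solution selects one frame.}
Let $s$ be a solution. Then the hypotheses of Step~2 hold. We claim that for each integer $u\ge8P$, the active times of $[u,u+3P]$ lie in one frame.

Let $t_0$ maximize $\sigma$ on $[u-P,u)$. By (a) and induction, $\sigma_t\le\sigma_{t_0}$ for all $t\ge u-P$. If $\sigma_{t_0}=0$, the claim is trivial. Otherwise, the triangle of $t_0$ lies in $(u-3P,u)$, and $\sigma\ge\sigma_{t_0}$ on it. Let $t\in[u,u+3P]$ be active. The value of $\sigma$ at its parent is at most $\sigma_{t_0}$, and the triangle of $t_0$ lies in $[t-D,t)$. By (b) and (c), $t\in\mathcal F(t_0)$. This proves the claim.

Now let $t_1<t_2$ be consecutive active times with $t_1\ge10P$. The parent of $t_2$ is active, so $t_2<t_1+P$. Hence the triangles of $t_1$ and $t_2$ both lie in $[t_1-2P,t_1+P]$, and the claim gives $\mathcal F(t_1)=\mathcal F(t_2)$. Therefore all the active times $t\ge10P$ lie in a single frame $\mathcal F$.

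\smallskip\noindent\emph{Step 4: the dynamics within a frame.}
For $t\ge16P$, only times of $\mathcal F$ contribute to the sum in~\eqref{eq:R}.

Suppose that $\mathcal F=r+\Pi$, where we choose $r\in[16P,17P)$. Assign the times congruent to $r+\pi_i$ to node $i$. The lag from a time of node $j$ to a time of node $i$ is congruent to $\pi_i-\pi_j$. By~\eqref{eq:coeffs}, its coefficient is $W_{ij}$ for the most recent time of node $j$, and $0$ for the earlier ones. So from time $r$ on, the recurrence performs the updates $x_i\leftarrow(\sum_jW_{ij}x_j)^+$ in the cyclic order $1,\dots,J$. Hence $(s_{r+t})_{t\ge0}$ is the code of $x=(s_{r+\pi_1},\dots,s_{r+\pi_d})$.

Suppose that $\mathcal F=r-\Pi$, where we choose $r\in[17P,18P)$. Assign the times congruent to $r-\pi_j$ to node $j$. The lag from node $i$ to node $j$ is now congruent to $\pi_i-\pi_j$. So from time $r-P$ on, the recurrence performs the updates $\xi_j\leftarrow(\sum_iW_{ij}\xi_i)^+$ in the cyclic order $J,\dots,1$.

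Consider any such round. By~\eqref{eq:relay}, the relays $m+d+i$ and $m+i$ receive the same value $\xi_i$. Their contributions to the node $m-d+i$ are opposite and cancel. Apart from these contributions, a node $j\le m$ only receives terms from gates $i$ with $j<i\le m$. By descending induction, the nodes $m,\dots,1$ all receive the value $0$. In the next round the relays vanish too. Since the first round ends before time $r$, the sequence $(s_{r+t})_{t\ge0}$ is zero, which is the code of $0$. This proves~(i).

\smallskip\noindent\emph{Step 5: codes are solutions.}
Let $(s_t)_{t\ge0}$ be a code. It is nonnegative, and its active times lie in the frame $\Pi$. By the computation of Step~4, \eqref{eq:R} holds at all times $t\ge6P$ of $\Pi$. So the hypotheses of Step~2 hold.

Let $t\ge8P$ lie outside $\Pi$. As $s_t=0$, we must show that $\sum_k\alpha_k\sigma_{t-k}\le0$. If not, $t$ has an active parent $t'>7P$. The triangle of $t'$ lies in $(t-3P,t)$, and $\sigma\ge\sigma_{t'}$ on it. By (b) and (c), $t\in\mathcal F(t')=\Pi$, a contradiction. This proves (ii). \qed
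\end{proof}

\section{Proofs of the results of Section~\ref{sec:undecidable}}

\subsection{From Turing machines to circuits of fixed size}

\begin{lemma}\label{lem:interpreter}
From a Turing machine $\Mcal$, one can compute $33$ pairwise disjoint closed rational boxes $X_k\subset(0,1)^6$ and rational affine maps $g_k:\R^6\to\R^6$ with the following property. The partial map $g$ equal to $g_k$ on $X_k$ has an infinite orbit in $X=\bigcup_kX_k$ if and only if $\Mcal$ is not mortal.
\end{lemma}

\begin{proof}
Let $\Mcal$ have states $0,\dots,q-1$ and symbols $0,\dots,b-1$, with $b\ge2$, and let its head move left or right at every step. Put $B=2b$.

\smallskip\noindent\emph{Real stacks.}
\emph{Pushing} a symbol $c$ on $y\in[0,1]$ gives $(y+2c)/B\in[0,1]$. \emph{Popping} $y$ is possible if $By\in[2c,2c+1]$ for some symbol $c$; it returns $c$ and leaves $By-2c$. Popping undoes pushing. Let $\Mcal'$ be the machine $\Mcal$ with its two half-tapes replaced by numbers $y_L,y_R\in[0,1]$. To move right, it pushes the written symbol on $y_L$ and pops the next scanned symbol from $y_R$. Left moves are symmetric. It stops if $\Mcal$ halts or if a pop is impossible.

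The machine $\Mcal'$ has an infinite run if and only if $\Mcal$ has one. In one direction, encode a half-tape $c_1c_2\cdots$ by $\sum_i2c_iB^{-i}$; pops then never fail. In the other direction, associate with $y$ the word obtained by popping for as long as possible, completed with zeros. This association commutes with pushes and with successful pops.

\smallskip\noindent\emph{Instructions.}
We use registers $y_L,y_R,e,e'$ and eleven instructions. The instruction $\ins{next}$ decreases $e$ by $1$. The ten others do nothing if $|e|\ge1$ and are undefined if $0<|e|<1$. If $e=0$, they act as follows, where $S\in\{L,R\}$:
\begin{itemize}
\item $\ins{stop}$ is undefined, and $\ins{inc}$ increases $e'$ by $1$;
\item $\ins{add}_S$, $\ins{div}_S$ and $\ins{mul}_S$ replace $y_S$ by $y_S+2$, $y_S/B$ and $By_S$, respectively;
\item $\ins{sub}_S$ does nothing if $y_S\le1$, is undefined if $1<y_S<2$, and replaces $(y_S,e')$ by $(y_S-2,e'+1)$ if $y_S\ge2$.
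\end{itemize}
Give the number $1+ib+c$ to the pair made of state $i$ and symbol $c$. The program $w=w_1\cdots w_\ell$ is the concatenation of one segment per pair, in the order of these numbers. The segment of a halting pair is $\ins{next}\;\ins{stop}$. If the pair makes $\Mcal$ write $c'$, move right and enter state $i'$, its segment is
\[ \ins{next}\;\,\ins{add}_L^{\,c'}\;\ins{div}_L\;\ins{mul}_R\;\ins{sub}_R^{\,b-1}\;\ins{inc}^{\,1+i'b},\]
where exponents denote repetition. For a left move, exchange $L$ and $R$.

Run $w$ with $e\in[1,qb]$, $e'=0$ and $y_L,y_R\in[0,1]$. If $e$ is not an integer, the run fails in segment $\lfloor e\rfloor$. Otherwise, only segment $e$ has an effect on $y_L,y_R,e'$. If the corresponding step of $\Mcal'$ is possible, this segment performs it and leaves the number of the new pair in $e'$. If it is not, then the run either fails or ends with $y_L>1$ or $y_R>1$.

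\smallskip\noindent\emph{The interpreter.}
Identify the instructions with $0,\dots,10$, and let $\omega_w=\sum_{i=1}^\ell2w_i\,22^{-i}$. We add two registers $\omega,\tau$, and define $g$ by two rules.
\begin{itemize}
\item If $\tau\ge1$ and $22\,\omega\in[2j,2j+1]$, then execute instruction $j$ and replace $(\omega,\tau)$ by $(22\,\omega-2j,\tau-1)$.
\item (Reset.) If $\tau=0$, $1\le e'\le qb$ and $y_L,y_R\in[0,1]$, then replace $(e,e',\omega,\tau)$ by $(e',0,\omega_w,\ell)$.
\end{itemize}
We restrict $g$ to the box
\[ y_L,y_R\in[0,B],\quad e\in[-qb,qb],\quad e'\in[0,qb],\quad\omega\in[0,1],\quad\tau\in[0,\ell].\]
Its domain is then a disjoint union of closed boxes on which it is affine. There is one box for the reset, one for $\ins{next}$, two for $\ins{stop}$, four for each $\ins{sub}_S$, and three for each of the seven other instructions. This makes $33$ boxes.

An infinite orbit contains a reset, since the first rule decreases $\tau$. After a reset, it executes exactly $w$ and then resets again. So its successive resets give an infinite run of $\Mcal'$. Conversely, an infinite run of $\Mcal'$ gives an infinite orbit, and this orbit stays in the box above. Finally, an affine change of each coordinate puts this box inside $(0,1)^6$. \qed
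\end{proof}

\begin{proof}[of Proposition~\ref{prop:circuit}]
Take the data of Lemma~\ref{lem:interpreter}, and write $X_k=\prod_i[l_{ki},r_{ki}]$. For $u\ge0$ and $y\in\R_+^6$, set
\[ \Delta_k(u,y)=\sum_{i=1}^6\big((l_{ki}u-y_i)^++(y_i-r_{ki}u)^+\big),\qquad\Delta=\min_k\Delta_k .\]
For $u>0$, we have $\Delta_k(u,y)=0$ if and only if $y/u\in X_k$. Let $\hat g_k$ be the linear map such that $\hat g_k(1,y)=g_k(y)$, and set
\[ G_i(u,y)=\min_k\big(\hat g_k(u,y)_i+\Gamma\,\Delta_k(u,y)\big)\qquad(1\leq i\leq 6).\]
The boxes are compact and disjoint, so we can compute a rational $\Gamma$ such that $G(1,y)=g(y)$ for all $y\in X$. Define $f(u,v,y)=(u',v',y')$ on $\R_+^8$ by
\[ u'=\big(u-v-\Delta(u,y)\big)^+,\qquad v'=\min(u',\,u-u'),\qquad y_i'=\min\big(u',\,G_i(u,y)^+\big).\]
These values are nonnegative. Only the coefficients of these formulas depend on $\Mcal$. So $f$ is computed by a circuit with a fixed number $m_0$ of nodes.

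If $\Mcal$ is not mortal, let $(y(t))_{t\geq 0}$ be an infinite orbit of $g$. Then $(1,0,y(t))_{t\geq 0}$ is an orbit of $f$.

Conversely, let $(u(t),v(t),y(t))_{t\geq 0}$ be an orbit of $f$ that never reaches $0$. Since $u'=0$ forces $v'=0$ and $y'=0$, and since $u'\le u$, we have $u(t)>0$ for all $t$. Hence the loss $\ell(t)=u(t)-u(t+1)$ is equal to $v(t)+\Delta(u(t),y(t))$. From $u(t+2)>0$ we get $v(t+1)<u(t+1)$, and so $v(t+1)=\ell(t)$. It follows that $\ell(t+1)\ge\ell(t)\ge0$. As $\sum_t\ell(t)\le u(0)$, all the losses vanish.

Thus $u(t)$ is a constant $u>0$, and $y(t)/u\in X$ for all $t$. The point $y(t+1)/u$ is obtained from $g(y(t)/u)$ by truncating each coordinate to $[0,1]$. It lies in the open cube, so no truncation has occurred. Hence $g$ has an infinite orbit, and $\Mcal$ is not mortal. \qed
\end{proof}

\subsection{The undecidability results}

Given $\Mcal$, apply Theorem~\ref{thm:simulation} to the circuit of Proposition~\ref{prop:circuit}. We get a rectified recurrence $(\mathrm R_\Mcal)$ of fixed order $D_0=6\cdot4^{m_0+16}$.

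\begin{lemma}\label{lem:recurrence}
If $\Mcal$ is mortal, every solution of $(\mathrm R_\Mcal)$ is eventually zero. Otherwise, some solution takes the value $1$ infinitely often.
\end{lemma}

\begin{proof}
If $\Mcal$ is mortal, every code is eventually zero, and we conclude by Theorem~\ref{thm:simulation}(i). Otherwise, some code $s$ has the value $1$ at position $\pi_1$ of every block. By Theorem~\ref{thm:simulation}(ii), the sequence $(s_{t+8P})_{t\ge-D_0}$ is a solution. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $n_0=D_0+1$. By Lemma~\ref{lem:recurrence} and Proposition~\ref{prop:embed}, the elementary net associated with $(\mathrm R_\Mcal)$ has finite transience if and only if $\Mcal$ is mortal. By Hooper's theorem, the halting problem thus reduces to finite transience. Theorem~\ref{thm:linear} gives the converse reduction. This proves (i).

For an elementary net, the map $x\mapsto T^t(x)-t\one$ is positively homogeneous. By~\eqref{eq:theta}, $\theta_1(\alpha x)=\theta_1(x)$ for $\alpha>0$. So if the net has finite transience, Theorem~\ref{thm:linear} shows that $\theta^*$ is finite. For a given $N$, the inequality $\theta^*\le N$ means that $\spn(T^N(x))=0$ for all $x$, which can be tested by finitely many linear programs. A computable bound on $\theta^*$ would therefore make finite transience decidable. This proves (ii). \qed
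\end{proof}

\begin{proof}[of Corollary~\ref{cor:stability}]
Let $\rho\ge2$ be a common denominator of the coefficients $a_k$ of $(\mathrm R_\Mcal)$, and let $a=(\rho^ka_k)_{1\leq k\leq D_0}$. Define
\[ B_+x=(ax,x_1,\dots,x_{D_0-1}),\qquad B_-x=(0,x_1,\dots,x_{D_0-1}).\]
The trajectories are the sequences of windows $(\rho^{t-k}s_{t-k})_{1\leq k\leq D_0}$, where $s$ solves $(\mathrm R_\Mcal)$. By Lemma~\ref{lem:recurrence}, they all reach $0$ if $\Mcal$ is mortal, and one of them is unbounded otherwise. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:input}]
Below, $i$ ranges over $1,\dots,n_0$. For $t\ge1$, we have $z_i(t)\le z_0(t-1)$.

Suppose that $\lambda<1$, and let $b(t)=z_0(t-1)-\min_iz_i(t)\ge0$. Since $T_i(z(t))\ge1+\min_{j\geq 1}z_j(t)$, we get $b(t+1)\le(b(t)-1+\lambda)^+$. So $b(t)$ is eventually zero, and the trajectory is then stationary.

Suppose that $\lambda\ge1$. For $t\ge1$, we have $T_i(z(t))\le1+z_0(t-1)\le z_0(t)$. So from time $1$ on, the input plays no role, and $(z_i)_{i\geq 1}$ is a trajectory of the elementary net. Conversely, every trajectory of the elementary net is obtained by taking $z_0(0)$ large enough. Hence one net has finite transience if and only if the other has, and Theorem~\ref{thm:main} applies. \qed
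\end{proof}

\begin{proof}[of Proposition~\ref{prop:unbalanced}]
By~\eqref{eq:halfline}, $T(h+\chi)-T(h)=\chi$. Then~\eqref{eq:span} gives $\chi=\rho\one$ for some $\rho$, and shows that $\spn(z(t)-h)$ decreases to $0$ along every trajectory.

A policy that attains the minimum in $T(h)=h+\rho\one$ has throughput $\rho$, and every policy has throughput at least $\rho$. So only the slower policy attains this minimum. Hence $T(x)=h+\rho\one+M(x-h)$ whenever $\spn(x-h)$ is small enough. It follows that the net has finite transience if and only if $M$ induces a nilpotent map on $\R^n/\R\one$. This space has dimension $n-1$, so the condition is that the image of $M^{n-1}$ be $\R\one$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:pools}]
Write $D=D_0$ and $L=2D+1$. Let $\alpha_k$ be the rescaled coefficients of $(\mathrm R_\Mcal)$, which satisfy~\eqref{eq:alpha}. Consider the polynomials
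\[ U(Y)=1+Y+\dots+Y^D,\qquad V(Y)=U(Y)\Big(1-\sum_{k=1}^D\alpha_kY^k\Big).\]

We first check that $V$ has positive coefficients. Since $|\Pi-\Pi|\le J^2<P$, some residue is forbidden. So the largest forbidden lag $k^*$ exceeds $P$, and it is the degree of the second factor of $V$. For $0\le j\le D+k^*$, the coefficient of $Y^j$ in $V$ is the sum of the coefficients of this factor in degrees $j-D,\dots,j$. This range contains $0$ or $k^*$, where the coefficient is $1$. The negative coefficients have total absolute value less than $1$, by~\eqref{eq:alpha}. So the sum is positive.

Choose a rational $\varepsilon\in(0,1/2)$ so small that the coefficients $\bar p_j$ of $U(\varepsilon Y)$ and $\bar q_j$ of $V(\varepsilon Y)$ are nonincreasing in $j$. Note that $\bar p_0=\bar q_0=1$. Then $p_k=\bar p_{k-1}-\bar p_k$ and $q_k=\bar q_{k-1}-\bar q_k$ define probability vectors on $\{1,\dots,L\}$, with $N_A=\sum_j\bar p_j$ and $N_P=\sum_j\bar q_j$.

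Given any real sequence $(z(t))_{t\ge-L}$, set
\[ y(t)=z(t)-z(t-1)-1\quad(t\ge-2D),\qquad s_t=-\sum_{j=0}^D\bar p_j\,y(t-j)\quad(t\ge-D).\]
Summation by parts gives, for $t\ge0$,
\[ I_A(t)=s_t,\qquad I_P(t)=-\sum_{j}\bar q_j\,y(t-j)=s_t-\sum_{k=1}^D\varepsilon^k\alpha_k\,s_{t-k}.\]
Equation~\eqref{eq:pools} says that $\min(I_A(t),I_P(t))=0$. So $z$ is a trajectory if and only if $s_t=(\sum_k\varepsilon^k\alpha_ks_{t-k})^+$ for all $t\ge0$, that is, if and only if $(K/\varepsilon)^ts_t$ solves $(\mathrm R_\Mcal)$.

If $\Mcal$ is mortal, Lemma~\ref{lem:recurrence} shows that $s$ is eventually zero along every trajectory, and so are $I_A$ and $I_P$. Otherwise, take a solution $s$ of the rescaled recurrence that is not eventually zero. It is bounded, because the positive coefficients $\varepsilon^k\alpha_k$ have sum less than $1$. Set $y(t)=0$ for $t<-D$, and define the next values recursively by $\sum_j\bar p_jy(t-j)=-s_t$. Since $\sum_{j\ge1}\bar p_j<1$, the sequence $y$ is bounded. Multiplying $s$ by a small positive constant, we may assume that $|y(t)|<1$ for all $t$. This gives an increasing trajectory along which $I_A$ is not eventually zero. Hooper's theorem concludes the proof. \qed
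\end{proof}

\end{document}
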